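# SQUARE-ROOT STABILITY OF THE CHARACTERIZATION OF EXCHANGEABLE HOEFFDING-DECOMPOSABLE SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gerdjikov, Sariev and Savov [*C. R. Acad. Bulg. Sci.* (2026)] announced that the infinite exchangeable sequences whose predictive distributions are additive in the observations are certain mixtures of measure-valued Pólya urn sequences. We prove that this characterization is stable. If the $n$-th predictive distribution, $n\ge2$, is within $\varepsilon$ of an additive rule in mean total variation, then the law of the first $n+1$ observations is within $Cn^3\sqrt\varepsilon$, in total variation, of that of such a mixture. The state space is any standard Borel space, the constant $C$ is absolute, and the exponent $1/2$ is optimal for every $n\ge 2$. We also show that the exact characterization survives if, for each bounded test function, additivity holds only up to an $L^2$ error $o(1/n)$ along a subsequence. An error $O(1/n)$ is too large.

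**Key words:** Hoeffding decomposition, exchangeability, Pólya urns, predictive distributions, stability

**2020 Mathematics Subject Classification:** 60G09, 60G25, 62E10

**1. Introduction and preliminaries.** Hoeffding decompositions were carried over to exchangeable observations by G. PECCATI [1]. The decomposable sequences were then studied for two colours in [2] and for finitely many colours in [3]. Recently, S. GERDJIKOV, H. SARIEV and M. SAVOV [4] announced a general answer. Under a non-triviality assumption, decomposability means that the predictive distributions are additive in the observations [4, Proposition 2], and the exchangeable sequences with additive predictive distributions are mixtures of measure-valued Pólya sequences [4, Theorem 3].

The latter theorem requires exact additivity at every sample size. Here we determine what approximate additivity implies. Related stability results for the characterization of conjugate priors by linear posterior means [5] are known in the Poisson and Gaussian models, see, e.g., [6,7]. In our problem there is no parametric model, and the partitions that define the urn have to be found. Our arguments do not rely on the results announced in [4], whose proofs are deferred there to a working paper that we have not seen.

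Throughout, $(X_n)_{n\ge1}$ is an infinite exchangeable sequence in a standard Borel space $\mathbb X$, with directing random measure $\tilde P$, marginal $\nu$, and predictive distributions $p_n=\mathbb P(X_{n+1}\in\cdot\mid\mathbf X_{1:n})$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. For a signed measure $\pi$ and signed kernels $K,L$, we write
$$\|\pi\|=|\pi|(\mathbb X),\qquad \pi K=\int K_x\,\pi(dx),\qquad (KL)_x=K_xL,\qquad \|K\|_\nu=\int\|K_x\|\,\nu(dx).$$
We call $K$ *symmetric* if the measure $\nu\otimes K=\nu(dx)K_x(dy)$ is symmetric. In that case, if $L$ is symmetric too, $\nu\otimes KL$ is the transpose of $\nu\otimes LK$.

**Definition 1.** Let $\eta,\xi:\mathbb X\to\mathbb R$ be measurable, let $g:\mathbb X\to[0,1]$ be $\sigma(\eta)$-measurable, and let $E=\nu(\cdot\mid\eta)$ and $R=\nu(\cdot\mid\eta,\xi)$ be regular conditional distributions. A sequence with $Y_1\sim\nu$ and
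$$\mathbb P(Y_{n+1}\in\cdot\mid\mathbf Y_{1:n})=\frac{(1-g(Y_1))E_{Y_1}+g(Y_1)\sum_{i=1}^nR_{Y_i}}{1+(n-1)g(Y_1)},\qquad n\ge1,\tag{1}$$
is called a *Pólya mixture*. We denote by $\mathcal P$ the class of all Pólya mixtures, with arbitrary marginals.

Pólya mixtures are exchangeable. Indeed, given $\eta(Y_1)$, the sequence is i.i.d. if $g=0$, and conditionally i.i.d. with law $R_{Y_1}$ if $g=1$. Otherwise it is a kernel based Dirichlet sequence [8], which is the general form of an exchangeable measure-valued Pólya sequence with positive reinforcement [9]. Rule (1) is the one in [4, Theorem 3], with the kernel $R$ specified to be a conditional distribution.

**2. Stability of the predictive characterization.** We compare the quantities
$$\varepsilon_n=\inf_K\mathbb E\Big\|p_n-\sum_{i=1}^nK_{X_i}\Big\|,\qquad d_n=\inf_{Y\in\mathcal P}\big\|\mathbb P_{\mathbf X_{1:n+1}}-\mathbb P_{\mathbf Y_{1:n+1}}\big\|,$$
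where $K$ ranges over all finite signed kernels. A constant term can be absorbed into $K$, and always $\varepsilon_1=0$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every exchangeable $(X_n)_{n\ge1}$ there exists $Y\in\mathcal P$ with $Y_1\sim\nu$, whose law depends only on the law of $(X_1,X_2)$, such that*
$$\tfrac12\varepsilon_n\le d_n\le\big\|\mathbb P_{\mathbf X_{1:n+1}}-\mathbb P_{\mathbf Y_{1:n+1}}\big\|\le Cn^3\sqrt{\varepsilon_n}\qquad\text{for all }n\ge2.$$
*For no $n\ge2$ and $\kappa>1/2$ does a bound $d_n\le C_n\varepsilon_n^\kappa$ hold, even when $\mathbb X$ has three points.*

We do not claim that the factor $n^3$ is optimal. For the second result, let $\varphi$ be bounded and measurable, and put
$$\delta_n(\varphi)=\inf_{h\in L^2(\nu)}\Big\|p_n(\varphi)-\sum_{i=1}^nh(X_i)\Big\|_{L^2(\mathbb P)}.$$
This is the norm of the sum of all terms of order at least two in the orthogonal decomposition of $p_n(\varphi)$ from [1].

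**Theorem 3.** *An exchangeable sequence belongs to $\mathcal P$ if and only if $\liminf_n n\,\delta_n(\varphi)=0$ for every bounded measurable $\varphi$. There is a binary exchangeable sequence outside $\mathcal P$ with $\delta_n(\varphi)=O(1/n)$ for every $\varphi$.*

The hypothesis of [4, Theorem 3] gives $\delta_n\equiv0$ for all $n$, so the non-trivial implication of that theorem is a special case of Theorem 3.

Section 3 reduces both results to a statement about one kernel. We prove that statement in Sections 4 and 5, and conclude in Section 6.

**3. Predictive distributions and the law of two observations.** Let $\Lambda_x=\mathbb P(X_2\in\cdot\mid X_1=x)$. This probability kernel is symmetric. It is also non-negative definite, since $\int\varphi\,\Lambda\varphi\,d\nu=\mathbb E[\tilde P(\varphi)^2]$. Put
$$\mu=\nu\otimes\Lambda,\qquad\mu'=\nu\otimes\Lambda^2,\qquad f_{xy}=\Lambda_x-\Lambda_y,\qquad\rho_{xy}=\|f_{xy}\|,$$
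so that $\rho$ is a pseudometric bounded by $2$. Define
$$\varepsilon=\big\|\mu(dx,dy)\,(f_{xy}\Lambda)(dz)+(\mu-\mu')(dx,dy)\,f_{xy}(dz)\big\|,\tag{2}$$
the norm being total variation on $\mathbb X^3$. Since $\varepsilon\le6$, we have $\varepsilon\lesssim\sqrt\varepsilon$.

**Proposition 4.** *For every symmetric, non-negative definite probability kernel $\Lambda$, there are $\eta,\xi,g$ as in Definition 1 such that $\|\Lambda-(1-g)E-gR\|_\nu\lesssim\sqrt\varepsilon$.*

To relate $\varepsilon$ to prediction, set
$$G_n=I+(n-1)\Lambda,\qquad D_n=p_nG_n-\sum_{i=1}^n\Lambda_{X_i},\qquad\Delta_n=\mathbb E\|D_n\|.$$
This choice is suggested by the expression $G_n^{-1}\Lambda$ found in [4] for the additive rule, which is an operator form of Bühlmann's credibility formula [10].

**Lemma 5.** *The sequence $(D_n)$ is a measure-valued martingale with $D_1=0$, so $(\Delta_n)$ is non-decreasing. Moreover, $\varepsilon\le6\Delta_2$, and $\Delta_n\le5n^2\varepsilon_n$ for $n\ge2$.*

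*Proof.* Given $\mathbf X_{1:n}$, the conditional means of $p_{n+1}$ and $\Lambda_{X_{n+1}}$ are $p_n$ and $p_n\Lambda$. This gives the first assertion.

Let $T$ and $T_0$ be the laws of $(X_1,X_2,X_3)$ and $(X_1,X_1,X_1)$. Let $A_i$ apply $\Lambda$ to the $i$-th coordinate of a measure on $\mathbb X^3$; these are commuting contractions. By exchangeability, each of the measures
$$W_i=(I+A_i)T-A_i(A_j+A_k)T_0,\qquad\{i,j,k\}=\{1,2,3\},$$
has norm $\Delta_2$. The measure in (2) equals
$$(A_2-A_1)A_3(I+A_3-A_1-A_2)T_0=(I+A_3)(W_1-W_2)+(A_2-A_1)W_3,$$
so $\varepsilon\le6\Delta_2$.

Now suppose that $\mathbb E\|p_n-\sum_iK_{X_i}\|=\epsilon<\infty$. We first replace $K$ by a symmetric kernel. Let $p^{(j)}$ be the conditional law of $X_j$ given the other coordinates of $\mathbf X_{1:n+1}$. Replacing each $p^{(j)}$ by $\sum_{i\ne j}K_{X_i}$ shows that
$$\mathbb E\Big\|\frac1n\sum_{j=2}^{n+1}p^{(j)}-\frac{n-1}np^{(1)}-K_{X_1}\Big\|\le2\epsilon.$$
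Conditioning on $X_1$ gives $\|K-\tilde K\|_\nu\le2\epsilon$, where $\tilde K=\Lambda-\frac{n-1}nM$ and $M_x=\mathbb E[p^{(1)}\mid X_1=x]$. The kernel $\tilde K$ is symmetric, because $\nu\otimes M=\mathbb E[p^{(1)}\otimes p^{(1)}]$.

Thus $\mathbb E\|p_n-\sum_i\tilde K_{X_i}\|\le(2n+1)\epsilon$. Conditioning on $X_1$ again and transposing, we get
$$\|\Lambda-\tilde KG_n\|_\nu=\|\Lambda-G_n\tilde K\|_\nu\le(2n+1)\epsilon.$$
Since $D_n=(p_n-\sum_i\tilde K_{X_i})G_n+\sum_i(\tilde KG_n-\Lambda)_{X_i}$, it follows that $\Delta_n\le2n(2n+1)\epsilon\le5n^2\epsilon$. ∎

The exact case explains the proof of Proposition 4. If $\Lambda=(1-g)E+gR$ and $\eta(x)=\eta(y)$, then $f_{xy}$ is either zero or an eigenmeasure of $\Lambda$ with eigenvalue $g$ and norm $2g$. Moreover, $\Lambda^2-g\Lambda=(1-g)E$. We shall recover $g$ from approximate eigenvalues, and then recover $E$ and $R$ from the last identity.

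**4. Recovery of the reinforcement parameter.** We omit the subscript $xy$ when no confusion can arise. Put $\bar\mu=\mu+\mu'$, $\bar\Lambda=\Lambda+\Lambda^2$ and $S=\Lambda-\Lambda^2$. Fix a symmetric version $q:\mathbb X^2\to[0,1]$ of $d\mu/d\bar\mu$, and let
$$\gamma=1\wedge(1/q-2)\in[-1,1],\qquad w=(1-3q)^+.$$
Then $2q-1=-\gamma q-w$ and $1\le3q+w$. Hence
$$S_x(dy)=-\gamma_{xy}\Lambda_x(dy)-w_{xy}\bar\Lambda_x(dy)\quad\text{for }\nu\text{-a.e. }x,\qquad\bar\mu\le3\mu+w\bar\mu.\tag{3}$$
By (2), $\varepsilon=\int\|qf\Lambda+(2q-1)f\|\,d\bar\mu$. The integrand is at least $w\rho$, and it equals $\|q(f\Lambda-\gamma f)-wf\|$. Using $1\le3q+w$ and $\|f\Lambda-\gamma f\|\le2\rho$, we obtain
$$\int\big(\|f\Lambda-\gamma f\|+w\rho\big)\,d\bar\mu\lesssim\varepsilon.\tag{4}$$

We also need a Lipschitz substitute for $\gamma$. Let $\sigma_{xy}=0$ if $\rho_{xy}=0$, and otherwise let
$$\chi_{xy}(u)=\frac{\rho_{yu}-\rho_{xu}}{2\rho_{xy}}\in[-\tfrac12,\tfrac12],\qquad\sigma_{xy}=\int\chi_{xy}\,df_{xy}.$$
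The triangle inequality gives $|\chi_{xy}(u)-\frac12|\le1\wedge(\rho_{xu}/\rho_{xy})$ and $|\chi_{xy}-\chi_{x'y}|\le\rho_{xx'}/\rho_{xy}$. Therefore
$$\sigma_{xy}=\sigma_{yx},\qquad|\sigma_{xy}|\le\rho_{xy}/2,\qquad|\sigma_{xy}-\sigma_{x'y}|\le2\rho_{xx'}.\tag{5}$$
Finally, let $\tau=\nu(dx)\Lambda_x(dy)\Lambda_x(dz)$. Its two-dimensional marginals are $\mu$, $\mu$ and $\mu'$.

**Lemma 6.** *There is a symmetric measurable function $e\ge0$ with $\int e\,d\bar\mu\lesssim\varepsilon$ such that:*

(a) *$\|f\Lambda-\gamma f\|\le e$ and $|\sigma-\gamma|\rho\le e$ everywhere;*

(b) *$|\sigma_{xy}-\sigma_{xz}|(\rho_{xy}\wedge\rho_{xz})\lesssim e_{xy}+e_{xz}+e_{yz}$ for all $x,y,z$;*

(c) *$\rho\le2(|\gamma|\wedge|\sigma|)+C\sqrt e$ holds $\mu$-a.e.;*

(d) *$\int\rho_{xu}\,f^+_{xy}(du)\lesssim e_{xy}$ for $\mu$-a.e. $(x,y)$ with $\sigma_{xy}\ge0.8$.*

*Proof. Step 1: a symmetry of four points.* For a signed measure $\pi$, let
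$$\nabla\pi(du,dv)=\pi(du)\bar\Lambda_u(dv)-\pi(dv)\bar\Lambda_v(du).$$
Consider the measures $\Omega=\bar\mu(dx,dy)\nabla f_{xy}(du,dv)$ and $\Omega'=\bar\mu(dx,dy)\nabla(f_{xy}\Lambda)(du,dv)$. Write $[yxuv]=\nu(dy)\bar\Lambda_y(dx)\Lambda_x(du)\bar\Lambda_u(dv)$, and similarly for other orderings. Then
$$\Omega=[yxuv]-[xyuv]-[yxvu]+[xyvu].$$
Each bracket is unchanged when its letters are reversed. So $\Omega$ is invariant under $(x,y)\leftrightarrow(u,v)$, and so is $\Omega'$, whose middle step is $\Lambda^2$.

By (4), $\|\Omega'-\gamma_{xy}\Omega\|\lesssim\varepsilon$. The invariance then gives $\|(\gamma_{uv}-\gamma_{xy})\Omega\|\lesssim\varepsilon$. Consequently, the symmetric function
$$a_{xy}=\|f_{xy}\Lambda-\gamma_{xy}f_{xy}\|+\int|\gamma_{uv}-\gamma_{xy}|\,|\nabla f_{xy}|(du,dv)$$
satisfies $\int a\,d\bar\mu\lesssim\varepsilon$. The first marginal of $\nabla f$ is $2f-f\Lambda-f\Lambda^2$, and $2-\gamma-\gamma^2\ge1-\gamma$. Hence
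$$\|\nabla f\|\ge(1-\gamma)\rho-3a.\tag{6}$$

*Step 2: triangles.* Take any three points. Orient and number the sides of their triangle so that $f_1+f_2+f_3=0$ and $\gamma_1\le\gamma_2\le\gamma_3$. Put
$$\alpha=a_1+a_2+a_3,\qquad V=(\gamma_2-\gamma_1)\rho_1+(\gamma_3-\gamma_2)\rho_3,$$
and note that $|\gamma_i-\gamma_j|(\rho_i\wedge\rho_j)\le V$ for all $i,j$.

For each $j$ we have $\|\sum_i(\gamma_i-\gamma_j)f_i\|\le\alpha$. The case $j=2$ shows that the two summands of $V$ differ by at most $\alpha$. The cases $j=3$ and $j=1$ give
$$(\gamma_3-\gamma_1)\rho_1\le(\gamma_3-\gamma_2)\rho_2+\alpha,\qquad(\gamma_3-\gamma_1)\rho_3\le(\gamma_2-\gamma_1)\rho_2+\alpha.$$
Together, these facts yield
$$(\gamma_3-\gamma_1)(\rho_1+\rho_3-\rho_2)\le2\alpha,\qquad V\lesssim\alpha+\min_i\rho_i.\tag{7}$$

Split $\mathbb X^2$ into the set $\{\gamma_{uv}\ge(\gamma_1+\gamma_2)/2\}$ and its complement, and use $|\nabla f_1|\le|\nabla f_2|+|\nabla f_3|$ on the complement. By the definition of $a$, this gives $(\gamma_2-\gamma_1)\|\nabla f_1\|\le2\alpha$. From (6), and since $|\gamma_i-\gamma_j|\le1-\gamma_1$, we deduce
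$$(1-\gamma_1)V\lesssim\alpha,\qquad|\gamma_i-\gamma_j|^2(\rho_i\wedge\rho_j)\lesssim\alpha.\tag{8}$$

*Step 3: removal of the factor $1-\gamma_1$.* Define
$$B_{xy}=S_x+\gamma_{xy}\Lambda_x,\qquad c_{xy}=\int(\rho_{xu}\wedge\rho_{xy})\,|B_{xy}|(du)\le3\rho_{xy}.$$
The measure $B_{xy}$ has total mass $\gamma_{xy}$, and
$$f_{xy}=B_{xy}-B_{yx}+(f_{xy}\Lambda-\gamma_{xy}f_{xy}).\tag{9}$$
Integrating $\chi_{xy}=-\chi_{yx}$ against (9) gives
$$|\sigma_{xy}-\gamma_{xy}|\rho_{xy}\le a_{xy}+c_{xy}+c_{yx}.\tag{10}$$
By (3), for $\nu$-a.e. $x$ and all $y$,
$$c_{xy}\le\int|\gamma_{xy}-\gamma_{xz}|(\rho_{xy}\wedge\rho_{xz})\,\Lambda_x(dz)+\int w_{xz}\rho_{xz}\,\bar\Lambda_x(dz).\tag{11}$$
Apply the inequality $|r|\le0.01+25r^2$ to $r=\gamma_{xy}-\gamma_{xz}$. Since $\int\alpha\,d\tau\lesssim\varepsilon$, it follows from (4) and (8) that $\int(c_{xy}-0.01\rho_{xy})^+d\mu\lesssim\varepsilon$.

On the set $N=\{\gamma\ge0.9,\ \rho<1.5\}$ we have $\gamma-\sigma\ge0.15$ by (5). So (10) gives $\int_N\rho\,d\mu\lesssim\varepsilon$, and (3) and (4) give $\int_N\rho\,d\bar\mu\lesssim\varepsilon$. We claim that every triangle satisfies
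$$V\lesssim\sum_{i=1}^3(a+\rho\mathbf 1_N)_i.\tag{12}$$
If $\gamma_1<0.9$, this follows from (8). If some side lies in $N$, it follows from the second part of (7). In the remaining case all $\rho_i$ lie in $[1.5,2]$, and the first part of (7) gives $\gamma_3-\gamma_1\le2\alpha$.

By (11) and (12), $\int c\,d\mu\lesssim\varepsilon$. As $c\le3\rho$, (3) and (4) extend this bound to $\bar\mu$. We set
$$e_{xy}=a_{xy}+\rho_{xy}\mathbf 1_N(x,y)+c_{xy}+c_{yx}.$$
Then (a) and (b) follow from (10) and (12).

*Step 4: signs.* Assertions (c) and (d) are trivial where $e\ge\rho^2/100$. Fix $(x,y)$ with $e<\rho^2/100$, so that $|\sigma-\gamma|\le e/\rho\le0.02\wedge\sqrt e$.

Keep $\gamma=\gamma_{xy}$ fixed, and put $B^u=S_u+\gamma\Lambda_u$ and $B=B^x=B_{xy}$. Then $\|B^u-B\|\le3\rho_{xu}$. For $u$ outside a fixed $\nu$-null set, $B^u$ has density $k(u,v)=(2+\gamma)q_{uv}-1$ with respect to $\bar\Lambda_u(dv)$, and $k$ is symmetric. For $\nu$-a.e. $x$, the measure $|B|\le2\bar\Lambda_x$ does not charge that null set. Hence, for $|B|$-a.e. $u$ and $v$,
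$$B^-\{k(u,\cdot)\ge0\}\le3\rho_{xu},\qquad B^+\{k(\cdot,v)<0\}\le3\rho_{xv}.$$
Splitting $B^+(du)B^-(dv)$ according to the sign of $k(u,v)$, we get
$$\|B^+\|\,\|B^-\|\le\int(\|B\|\wedge3\rho_{xu})\,|B|(du)\le(3+\|B\|/\rho)\,e.$$
Thus $m=\|B^+\|\wedge\|B^-\|$ is either zero or satisfies $m\le6e/\|B\|+2e/\rho$. Since $\|B\|=|\gamma|+2m$, we obtain $m\lesssim\sqrt e$. The same argument applies to $B_{yx}$, and (9) gives (c).

If $\sigma\ge0.8$, then $\gamma\ge0.78$ and $\rho\ge1.6$, so the bound on $m$ gives $\|B_{yx}^-\|\lesssim e$. Now (d) follows from
$$f_{xy}^+\le|B_{xy}|+B_{yx}^-+|f\Lambda-\gamma f|\qquad\text{and}\qquad\rho_{xu}\le2(\rho_{xu}\wedge\rho_{xy}).\qquad∎$$

We next replace the function $\sigma$ of two points by a function of one point. Let $t_x=\int\rho_{xy}\Lambda_x(dy)$ and, for $s\in[-1,1]$,
$$\psi_{xy}(s)=\rho_{xy}\wedge|\sigma_{xy}-s|+\rho_{xy}\Big(1\wedge\frac{|\sigma_{xy}-s|}{1-s+t_x}\Big),\qquad\Psi_x(s)=\int\psi_{xy}(s)\,\Lambda_x(dy)\le2t_x.$$
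The second summand is read as zero if $t_x=0$. Note that $t_x,t_y>0$ holds $\mu$-a.e. on $\{\rho_{xy}>0\}$.

**Lemma 7.** *There is a measurable map $x\mapsto s_x\in[-1,1]$ such that $|s_x-s_y|\le3\rho_{xy}$ for all $x,y$, and $\int\Psi_x(s_x)\,\nu(dx)\lesssim\sqrt\varepsilon$.*

*Proof.* We first show that
$$\int\rho_{xz}\,\psi_{xy}(\sigma_{xz})\,d\tau\lesssim\varepsilon.\tag{13}$$
Write $\rho,\sigma$ for the values at $(x,y)$ and $\rho',\sigma'$ for the values at $(x,z)$. Put $\Sigma=e_{xy}+e_{xz}+e_{yz}$, so that $\int\Sigma\,d\tau\lesssim\varepsilon$.

The first summand in (13) is $\rho'(\rho\wedge|\sigma-\sigma'|)$. If $\rho\ge\rho'/4$, it is $\lesssim\Sigma$ by Lemma 6(b). Otherwise, (5) and Lemma 6(c) give $\frac34\rho'\le2|\sigma-\sigma'|+C\sqrt{e_{xz}}$. Then either $\rho'\le4|\sigma-\sigma'|$ or $\rho'^2\lesssim e_{xz}$, and in both cases $\rho\rho'\lesssim\Sigma$.

The second summand is $Z=\rho\rho'(1\wedge|\sigma-\sigma'|/d)$, where $d=1-\sigma'+t_x$. If $\sigma\wedge\sigma'<0.8$, then $d\ge0.1$ or $|\sigma-\sigma'|\ge0.1$. Hence $Z\le10\rho\rho'|\sigma-\sigma'|\lesssim\Sigma$.

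It remains to integrate $Z$ over $\{\sigma,\sigma'\ge0.8\}$, where $|\sigma-\sigma'|\lesssim\Sigma$. We have $\Lambda_z=\Lambda_x\wedge\Lambda_z+f_{zx}^+$, and the first measure has mass $1-\rho'/2\le d$. Lemma 6(d) therefore gives $t_z\le2d+Ce_{xz}$. Treating the cases $e_{xz}\ge d$ and $e_{xz}<d$ separately, we find
$$Z\lesssim\frac{\rho_{xz}e_{xy}}{t_x}+\frac{\rho_{xy}e_{xz}}{t_x}+\rho_{xz}\rho_{xy}\Big(1\wedge\frac{e_{yz}}{t_z}\Big).$$
Each of the first two terms has $\tau$-integral at most $\int e\,d\mu$. For the third, the inequality $\Lambda_x\le\Lambda_z+f_{xz}^+$ and Lemma 6(d) give
$$\int\rho_{xy}\Big(1\wedge\frac{e_{yz}}{t_z}\Big)\Lambda_x(dy)\lesssim e_{xz}+\frac1{t_z}\int e_{yz}\,\Lambda_z(dy).$$
Multiply by $\rho_{xz}$ and integrate against $\mu(dx,dz)=\nu(dz)\Lambda_z(dx)$. The result is $\lesssim\varepsilon$, which proves (13).

Next, $|t_x-t_{x'}|\le3\rho_{xx'}$. Also, for $r,r'\ge0$ and $d,d'>0$,
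$$\Big|1\wedge\frac rd-1\wedge\frac{r'}{d'}\Big|\le\frac{|r-r'|+|d-d'|}{d\vee d'}.$$
When $t_x,t_{x'}>0$, this and (5) bound $|\psi_{xy}(s)-\psi_{x'y}(s')|$ by $C(\rho_{xx'}+|s-s'|)(1+\rho_{xy}/t_x)$. Integrating against $\Lambda_x$ and using $\psi\le4$, we obtain
$$|\Psi_x(s)-\Psi_{x'}(s')|\lesssim\rho_{xx'}+|s-s'|.\tag{14}$$
If $t_xt_{x'}=0$, then (14) follows from $\Psi\le2t$.

Let $\hat s_x$ be the least minimizer of the continuous function $\Psi_x$, and let $\Psi_x^*$ be the minimum. Both are measurable in $x$. We have
$$\tfrac12(\Psi_x^*)^2\le t_x\Psi_x^*\le\int\rho_{xz}\Psi_x(\sigma_{xz})\,\Lambda_x(dz),$$
so (13) gives $\int\Psi^*d\nu\lesssim\sqrt\varepsilon$.

To make $\hat s$ Lipschitz, let $s_x$ be the average over $[1/3,2/3]$ of the quantile function of $\hat s$ under $\Lambda_x$. The $L^1$ distance between two quantile functions equals that between the distribution functions, so $|s_x-s_y|\le3\rho_{xy}$.

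Both $\{\hat s\le s_x\}$ and $\{\hat s\ge s_x\}$ have $\Lambda_x$-measure at least $1/3$. The function $\psi_{xy}$ is non-increasing to the left of $\sigma_{xy}$ and non-decreasing to the right. Hence $\psi_{xy}(s_x)\le3\int\psi_{xy}(\hat s_z)\Lambda_x(dz)$, and so
$$\int\Psi_x(s_x)\,\nu(dx)\le3\int\Psi_x(\hat s_z)\,\mu(dx,dz).$$
Finally, (14) gives
$$\Psi_x(\hat s_z)\lesssim\Psi_x^*+\Psi_z^*+\rho_{xz}\wedge|\hat s_x-\hat s_z|\le\Psi_x^*+\Psi_z^*+\psi_{xz}(\hat s_x)+\psi_{zx}(\hat s_z).$$
The right-hand side has $\mu$-integral $4\int\Psi^*d\nu$. ∎

**5. Recovery of the conditional distributions.** For a signed kernel $h$ with $\|h\|_\nu<\infty$, define
$$\theta^h_{xy}=\frac{\|h_x-h_y\|}{\|h_x\|+\|h_y\|}\in[0,1],\qquad J(h)=\int\theta^h\,d|\nu\otimes h|,$$
with $0/0=0$. If $h'$ is symmetric, then
$$J(h')\le J(h)+5\|h-h'\|_\nu.\tag{15}$$
To see this, integrate the inequality $\theta^{h'}_{xy}\le\theta^h_{xy}+2(\|h_x-h'_x\|+\|h_y-h'_y\|)/(\|h'_x\|+\|h'_y\|)$ against $|\nu\otimes h'|$.

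The next lemma recognizes approximate multiples of conditional distributions. For an exact characterization of conditional distributions among kernels, see [11, Corollary 2.7]. Dimension-free rounding of almost idempotent maps, in a different norm, is studied in [12].

**Lemma 8.** *Let $h$ be symmetric with $\sup_x\|h_x\|<\infty$. There is a measurable $\xi:\mathbb X\to\mathbb R$ with the following two properties. Outside a $\nu$-null set, $h_x=h_y$ implies $\xi(x)=\xi(y)$. For every measurable $\eta:\mathbb X\to\mathbb R$, with $F=\nu(\cdot\mid\eta,\xi)$, there is a $\sigma(\eta,\xi)$-measurable function $c$ such that*
$$\|h-cF\|_\nu\lesssim J(h)+|\nu\otimes h|\{\eta(x)\ne\eta(y)\}.$$

*Proof.* Put $\beta_x=\|h_x\|$ and
$$j_x=\int\Big(1\wedge\frac{\|h_x-h_u\|}{\beta_x}\Big)|h_x|(du),$$
with $j_x=0$ if $\beta_x=0$. The integrand is at most $3\theta^h_{xu}$, so $\int j\,d\nu\le3J(h)$.

Call $x$ *good* if $\beta_x>0$ and $j_x\le\beta_x/100$. For good $x,y$, write $x\sim y$ if $\|h_x-h_y\|\le\beta/4$, where $\beta=\beta_x\vee\beta_y$. In that case $|h_x|\wedge|h_y|$ has mass at least $3\beta/4$. Integrating
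$$\frac{\|h_x-h_y\|}\beta\le1\wedge\frac{\|h_x-h_u\|}{\beta_x}+1\wedge\frac{\|h_y-h_u\|}{\beta_y}$$
in $u$ against this measure gives
$$\|h_x-h_y\|\le\tfrac43(j_x+j_y)\le\beta/30.\tag{16}$$
In particular, $x\sim y$ implies $\|h_x-h_y\|\le(\beta_x\wedge\beta_y)/29$. It follows that $\sim$ is an equivalence relation on the good points.

Choose measurable functions $\varphi_i$ with $|\varphi_i|\le1$ and $\|\pi\|=\sup_i|\pi(\varphi_i)|$ for all $\pi$. Define
$$\xi(x)=\Big(0,\big(\sup_{y\sim x}h_y(\varphi_i)\big)_{i\ge1}\Big)\ \text{ for good }x,\qquad\xi(x)=\Big(1,\big(h_x(\varphi_i)\big)_{i\ge1}\Big)\ \text{ otherwise}.$$
This depends on $x$ only through $h_x$. Each supremum exceeds $h_x(\varphi_i)$ by at most $\beta_x/29$, so two good points have the same label if and only if they are equivalent. The suprema are universally measurable, since their strict superlevel sets are projections of Borel sets. After a change on a null set and a Borel isomorphism, $\xi$ is Borel and real-valued.

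For a.e. $x$, the measure $F_x$ is carried by the fibre of $(\eta,\xi)$ through $x$. So (16) gives $\|h-Fh\|_\nu\lesssim J(h)$. By transposition the same bound holds for $h-hF$, and hence for $h-FhF$.

Pairs containing a point that is not good have $|\nu\otimes h|$-mass at most $200\int j\,d\nu$. Inequivalent good pairs have mass at most $4\int j\,d\nu$. Let $h'_x$ be the restriction of $h_x$ to the fibre through $x$. Then
$$\|h-h'\|_\nu\lesssim J(h)+|\nu\otimes h|\{\eta(x)\ne\eta(y)\}.$$
It remains to note that $Fh'F=cF$ a.e., where $c(x)=\int h'_y(\mathbb X)\,F_x(dy)$. ∎

With $s$ from Lemma 7, write $\Lambda=b+\ell$, where
$$b_x=s_x\Lambda_x+S_x,\qquad\ell_x=(1-s_x)\Lambda_x-S_x=\Lambda_x^2-s_x\Lambda_x.$$
These measures have total masses $s_x$ and $1-s_x$. Put $L_{xy}=\|\ell_x-\ell_y\|$.

**Lemma 9.** *Each of $\int|s_x-s_y|\,d\mu$, $\int L\,d\bar\mu$, $J(b)$ and $J(\ell)$ is $\lesssim\sqrt\varepsilon$.*

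*Proof.* Let $\bar\psi_{xy}=\psi_{xy}(s_x)+\psi_{yx}(s_y)$, so that $\int\bar\psi\,d\mu\lesssim\sqrt\varepsilon$. The first bound follows from
$$|s_x-s_y|\le3\rho\wedge(|\sigma-s_x|+|\sigma-s_y|)\le3\bar\psi.$$
Since $\ell_x-\ell_y=f\Lambda-s_xf-(s_x-s_y)\Lambda_y$, Lemma 6(a) gives
$$L\le2e+|\sigma-s_x|\rho+|s_x-s_y|\lesssim e+\bar\psi.\tag{17}$$
Also $\int L\,d\mu'\le2\int L\,d\mu$ by the triangle inequality. This proves the second bound.

Put $r_x(dy)=S_x(dy)+\sigma_{xy}\Lambda_x(dy)$. By (3), (4) and Lemma 6(a), $\int\rho\,d|\nu\otimes r|\lesssim\varepsilon$. For $h\in\{b,\ell\}$ we have $\|h_x-h_y\|\le6\rho_{xy}$, and therefore
$$\int\theta^h_{xy}\,(|h_x|\wedge|r_x|)(dy)\le\|h_x\|\wedge\frac{6\int\rho_{xy}|r_x|(dy)}{\|h_x\|}\le\Big(6\int\rho_{xy}\,|r_x|(dy)\Big)^{1/2}.$$
The $\nu$-integral of this is $\lesssim\sqrt\varepsilon$. Now $b_x=r_x+(s_x-\sigma_{x\cdot})\Lambda_x$ and $\ell_x=-r_x+(1-s_x+\sigma_{x\cdot})\Lambda_x$, so
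$$J(b)\lesssim\sqrt\varepsilon+\int|s_x-\sigma|\,\theta^b\,d\mu,\qquad J(\ell)\lesssim\sqrt\varepsilon+\int(1-s_x)\,\theta^\ell\,d\mu+\int\rho\,\theta^\ell\,d\mu.$$
From $\|b_x\|\ge|s_x|$ and (5), we get $|s_x-\sigma|\theta^b\le|s_x-\sigma|\wedge7\rho\le7\bar\psi$. From $\|\ell_x\|\ge1-s_x$, we get $(1-s_x)\theta^\ell\le L$. Only $\int\rho\,\theta^\ell d\mu$ remains.

By (3), $|\gamma_{x\cdot}|\Lambda_x\le|S_x|$, because $\gamma=1$ where $w>0$. Moreover, $\|S_x\|\le2\|\ell_x\|$. Lemma 6(c) thus gives
$$t_x\le4\|\ell_x\|+C\int\sqrt{e_{xy}}\,\Lambda_x(dy)\qquad\text{for a.e. }x.$$
So the integral of $t$ over $\{x:t_x>8\|\ell_x\|\}$ is $\lesssim\sqrt\varepsilon$, and pairs with a point in this set contribute $\lesssim\sqrt\varepsilon$.

For the other pairs, $1-s_x+t_x\le9\|\ell_x\|$, and likewise at $y$. By (17), $L\le2e+3|\sigma-s_x|+|\sigma-s_y|$. Hence $\rho\,\theta^\ell\lesssim\rho(1\wedge e/t_x)+\bar\psi$ a.e. on these pairs. We conclude with
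$$\int\rho_{xy}\Big(1\wedge\frac{e_{xy}}{t_x}\Big)\Lambda_x(dy)\le t_x\wedge\frac{2\int e_{xy}\Lambda_x(dy)}{t_x}\le\Big(2\int e_{xy}\,\Lambda_x(dy)\Big)^{1/2}.\qquad∎$$

*Proof of Proposition 4.* Write $K\approx K'$ if $\|K-K'\|_\nu\lesssim\sqrt\varepsilon$, and use the same notation for functions in $L^1(\nu)$. Replacing $s_x$ by $(s_x+s_y)/2$ in $b_x(dy)$ and $\ell_x(dy)$ produces symmetric kernels $\hat b\approx b$ and $\hat\ell\approx\ell$. Note that $|b|,|\hat b|\le2\bar\Lambda$.

By (15), $J(\hat b)\lesssim\sqrt\varepsilon$. Lemma 8, applied to $\hat b$ with a constant auxiliary map, gives $\xi$ such that $b\approx c_0F$, where $F=\nu(\cdot\mid\xi)$. Comparing total masses shows that $c_0\approx s$.

The partitions coming from $b$ and $\ell$ must be nested, so we modify $\ell$ before applying Lemma 8 to it. Let $H=\{c_0>1/2\}\in\sigma(\xi)$. Define a symmetric probability kernel by $Q_x=F_x$ on $H$ and $Q_x=\delta_x$ off $H$. Since $L\le4$,
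$$\|\ell-Q\ell\|_\nu\le2\int L\,d|\nu\otimes c_0F|\lesssim\int L\,d\bar\mu+\sqrt\varepsilon\lesssim\sqrt\varepsilon.$$
Thus $\hat\ell\approx Q\hat\ell$, and by transposition $\hat\ell\approx\hat\ell Q$. So the symmetric kernel $\ell'=Q\hat\ell Q$ satisfies $\ell'\approx\ell$.

Let $\eta$ be the map that Lemma 8 produces for $\ell'$, and let $E=\nu(\cdot\mid\eta)$. By (15) and Lemma 9, $\ell\approx c_1E$ for some $\sigma(\eta)$-measurable $c_1\approx1-s$. We claim that
$$|\nu\otimes\hat b|\{\eta(x)\ne\eta(y)\}\lesssim\sqrt\varepsilon.\tag{18}$$
For $\nu\otimes F$-a.e. pair with $x\in H$ we have $\ell'_x=\ell'_y$, and hence $\eta(x)=\eta(y)$. As $\hat b\approx c_0F$, this settles the part where $x\in H$.

For the other part, note that for $\bar\mu$-a.e. pair with $\eta(x)\ne\eta(y)$ the measures $E_x$ and $E_y$ are mutually singular. For such a pair,
$$|c_1(x)|\le L_{xy}+\|\ell_x-c_1(x)E_x\|+\|\ell_y-c_1(y)E_y\|.$$
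Off $H$ we have $1/2\le|c_1|+|1-c_0-c_1|$, and $c_0+c_1\approx1$. Integration against $\bar\mu$ now proves (18).

Apply Lemma 8 to $\hat b$ again, this time with auxiliary map $\eta$. By (18), $b\approx c_2R$, where $R=\nu(\cdot\mid\eta,\xi)$ and $c_2\approx s$. Let $g_*$ be the truncation of $1-c_1$ to $[-1,1]$. Then $g_*$ is $\sigma(\eta)$-measurable, $g_*\approx s$, and
$$\Lambda\approx E+g_*(R-E).\tag{19}$$

It remains to remove the negative part of $g_*$. Let $\varphi$ be a $\pm1$-valued measurable function of $\xi$, and put $\varphi_0=\mathbf 1_{\{g_*<0\}}(\varphi-E\varphi)$. Then $E\varphi_0=0$ and $R\varphi_0=\varphi_0$. Since $\int\varphi_0\,\Lambda\varphi_0\,d\nu\ge0$, (19) gives
$$\int g_*^-(x)\operatorname{Var}_{E_x}(\varphi)\,\nu(dx)\lesssim\sqrt\varepsilon.$$
Let $\varphi$ take independent uniform signs on the parts of a finite partition of the range of $\xi$. The mean of the variance is then the probability that two independent draws from $E_x$ have $\xi$-values in different parts. Along refining partitions that separate points, we obtain
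$$\int g_*^-(x)\,E_x\{\xi\ne\xi(x)\}\,\nu(dx)\lesssim\sqrt\varepsilon.$$
Since $E=ER$, we have $\|R_x-E_x\|\le2E_x\{\xi\ne\xi(x)\}$ a.e. Therefore (19) remains true with $g=g_*^+$ in place of $g_*$. ∎

**6. Approximation by Pólya mixtures and optimality of the rates.** We now return to the exchangeable sequence.

*Proof of Theorem 2.* Let $Y$ be the Pólya mixture with the parameters given by Proposition 4, which depend only on $\nu$ and $\Lambda$. Put
$$\Lambda^0=E+g(R-E),\qquad K^{(m)}=\frac1mE+\frac g{1+(m-1)g}(R-E),\qquad U_m=I-(m-1)K^{(m)}.$$
Then $mK^{(m)}$ is a probability kernel, so the rows of $U_m$ have norm at most $2$. Since $\eta(Y_i)=\eta(Y_1)$ a.s., the $m$-th predictive distribution of $Y$ is $\sum_{i\le m}K^{(m)}_{Y_i}$.

The kernels $E$, $R-E$ and $I-R$ are orthogonal projections that commute with multiplication by $g$. Hence $(I+(m-1)\Lambda^0)U_m=I$ and $\Lambda^0U_m=K^{(m)}$ hold $\nu$-a.e. As $\mathbb Ep_m=\nu$, it follows that a.s.
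$$p_m-\sum_{i\le m}K^{(m)}_{X_i}=\Big(p_m\big(I+(m-1)\Lambda^0\big)-\sum_{i\le m}\Lambda^0_{X_i}\Big)U_m.$$
The expected norm of this measure is at most $2\Delta_m+4m\|\Lambda-\Lambda^0\|_\nu$. It bounds the increase in the distance between the laws of $X$ and $Y$ when the $(m+1)$-th coordinate is added.

Summing over $m\le n$ and using Proposition 4 and Lemma 5, we bound that distance by $C(n\Delta_n+n^2\sqrt{\Delta_n})$. The distance never exceeds $2$, so
$$\big\|\mathbb P_{\mathbf X_{1:n+1}}-\mathbb P_{\mathbf Y_{1:n+1}}\big\|\lesssim n^2\sqrt{\Delta_n}\lesssim n^3\sqrt{\varepsilon_n},\qquad n\ge2.\tag{20}$$

Conversely, take any $Y\in\mathcal P$. Its $n$-th predictive distribution has a version $\Pi(\mathbf x_{1:n})=\sum_iK^{(n)}_{x_i}$ that is everywhere a probability measure. Hence
$$\varepsilon_n\le\big\|\mathbb P_{\mathbf X_{1:n+1}}-\mathbb P_{\mathbf X_{1:n}}\otimes\Pi\big\|\le2\big\|\mathbb P_{\mathbf X_{1:n+1}}-\mathbb P_{\mathbf Y_{1:n+1}}\big\|,$$
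and so $\varepsilon_n\le2d_n$.

For optimality, let $\mathbb X=\{-1,0,1\}$ and $\tilde P\{x\}=(1+\lambda\zeta x)/3$, where $\zeta$ is a uniform random sign and $\lambda\downarrow0$. With $T_n=X_1+\dots+X_n$, Bayes' formula gives
$$p_n\{x\}=\tfrac13\big(1+\lambda x\tanh(T_n\operatorname{artanh}\lambda)\big)=\tfrac13(1+\lambda^2xT_n)+O_n(\lambda^4).$$
Thus $\varepsilon_n=O_n(\lambda^4)$.

Let $k$ denote the density of the law of two observations with respect to the product of its marginals. For a Pólya mixture with full support, the formula $\Lambda=(1-g)E+gR$ shows that
$$k(-1,1)\ge k(-1,0)\wedge k(0,1).$$
Our sequence has $k(x,y)=1+\lambda^2xy$, which violates this inequality by $\lambda^2$. Near the uniform law on $\mathbb X^2$, the density $k$ is a Lipschitz function of the law. Hence $d_n\gtrsim\lambda^2$ for small $\lambda$, which excludes every $\kappa>1/2$. ∎

*Proof of Theorem 3.* For a Pólya mixture, $\delta_n\equiv0$. For the converse, fix a bounded measurable $\varphi$. By Lemma 5 and exchangeability, $\mathbb E[D_n(\varphi)\mid X_i]=0$ for all $i\le n$. Thus $D_n(\varphi)$ is orthogonal to all additive statistics, and it differs from $p_n(G_n\varphi)$ by one of them. For $m\le n$, the martingale property therefore gives
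$$\|D_m(\varphi)\|_{L^2}\le\|D_n(\varphi)\|_{L^2}=\delta_n(G_n\varphi)\le\delta_n(\varphi)+(n-1)\,\delta_n(\Lambda\varphi).$$
Comparing $p_n(\varphi)=\mathbb E[\tilde P(\varphi)\mid\mathbf X_{1:n}]$ with the empirical mean shows that $\delta_n(\varphi)\le\|\varphi\|_\infty/\sqrt n$. The hypothesis, applied to the bounded function $\Lambda\varphi$, now yields $D_m(\varphi)=0$ a.s. So $\Delta_m=0$ for every $m$, and (20) shows that $(X_n)$ has the law of a Pólya mixture.

Finally, let $\mathbb X=\{0,1\}$ and let $\tilde P\{1\}$ have density $\frac23(1+u)$ on $[0,1]$. After $k$ ones in $n$ observations,
$$p_n\{1\}=\frac{k+1}{n+2}\cdot\frac{1+(k+2)/(n+3)}{1+(k+1)/(n+2)}=\frac kn+O(1/n),$$
uniformly in $k$. Hence $\delta_n(\varphi)=O(1/n)$ for every $\varphi$. For $n=2$ the three values are $7/25$, $8/15$ and $27/35$. They are not in arithmetic progression, so the sequence is not in $\mathcal P$. ∎
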